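# FROM NOISE LEVEL TO SAMPLE SIZE: THE SHARP CONVERSION OF CONVERGENCE RATES BETWEEN ILL-POSED INVERSE PROBLEMS AND STATISTICAL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guastavino and Benvenuto converted upper rates of a hybrid spectral estimator, in the number of samples $n$, into upper rates in a deterministic noise level $\delta$, and lower rates in the opposite direction. Their conversion loses a power when the eigenvalues decay polynomially. We determine the sharp conversion. It is given by $n=\sigma^2\delta^{-2}H(\delta/\epsilon)$, where $\epsilon$ is the accuracy and $H$ is an entropy of the forward map. Every deterministic regularization method, for a linear or nonlinear problem on a metric space, yields an estimator with the converted rate. Only second moments of the observations are needed. The conversion cannot be improved for any compact operator on an infinite dimensional normed space and any concave rate. We also determine the price of not knowing the rate. For spectral methods and polynomially decaying eigenvalues the conversion is an equivalence: upper and lower rates pass in both directions without loss, for each individual solution.

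**Key words.** ill-posed inverse problems, statistical learning, spectral regularization, convergence rates, metric entropy, adaptation

**AMS subject classifications.** 62G20, 65J20, 68Q32

## 1. Introduction

Regularization theory and statistical learning measure the quality of data in different units. The former bounds the norm of the perturbation by $\delta$, and the latter counts the number $n$ of random samples. Under a Hölder source condition of order $r$ the optimal deterministic rate is $\delta^{2r/(2r+1)}$ [6]. If the eigenvalues decay like $j^{-b}$, the optimal learning rate is $n^{-r/(2r+1+1/b)}$ [4]. Guastavino and Benvenuto [8, Theorems 3.3 and 3.4] gave a rule, independent of the source condition, for passing between the two kinds of rates. It concerns a hybrid spectral estimator and carries each type of bound in one direction only. It does not map the two optimal rates to each other.

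Other connections are known. Hohage and Weidling [9] characterized upper rates of spectral methods, under deterministic noise and under white noise, by the spectral tail of the solution. This links the two kinds of upper rates for those methods. Gerth, Hofinger, and Ramlau [7] lifted deterministic rates to random noise of finite norm in the data space, which does not cover sampling. Two-step methods [3, 12] smooth the observations once and then apply a deterministic scheme. Statistical rates for particular variational schemes have been obtained by separate analyses [19, 20, 22, 23]. The closest of these to our approach are [22, 23], where the smoothing of the forward map controls the noise near the solution. For instance, Werner and Hofmann [23] treat Tikhonov regularization in Hilbert scales with Gaussian white noise, assuming conditional stability, a Hilbert–Schmidt embedding, and an interpolation inequality. To our knowledge, it has not been determined which learning rate follows from a deterministic rate alone.

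We settle this question in three steps.

1. We turn any deterministic method into an estimator and compute its rate (Theorem 3.1). Neither linearity nor a source condition is assumed.
2. We prove that this rate is the best possible for every compact linear operator on an infinite dimensional normed space (Theorem 3.3). We also characterize the operators for which it can be reached without knowing the deterministic rate (Corollary 3.4).
3. For spectral methods we prove a conversion in both directions, which covers the usual learning estimator and removes the loss in [8] (Theorem 3.6).

Section 2 fixes the setting and recalls the rule of [8]. Section 3 states the results, and section 4 discusses their scope. The proofs are collected in section 5.

## 2. Preliminaries

Let $\nu$ be a probability measure on a standard Borel space $\mathcal X$, and let $\mathcal H_2=L^2(\mathcal X,\nu)$. All vector spaces are real. In the *general setting*, $(\mathcal M,d)$ is a separable metric space and $F:\mathcal M\to\mathcal H_2$ is a map. The solution $f^\dagger$ satisfies $d(f^\dagger,f_0)\le R$ for a known point $f_0$ and a known $R>0$. The exact data are $y=F(f^\dagger)$.

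The *kernel setting* of [8] is the special case in which $\mathcal M$ is a Hilbert space $\mathcal H_1$, $f_0=0$, and $F=A\neq0$ is given by a measurable feature map:

$$Af(x)=\langle f,\phi_x\rangle,\qquad \|\phi_x\|\le\kappa .$$

The operator $B=A^*A$ is of trace class, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

We write $a\asymp a'$ when $a/a'$ is bounded above and below by positive constants. The symbols $O$, $\Omega$, and $\Theta$ denote upper, lower, and two-sided bounds valid for all small $\delta$ or all large $n$.

### 2.1. Deterministic noise

A *method* is any map $M:\mathcal H_2\times(0,\infty)\to\mathcal M$. A *rate function* is a concave increasing bijection $\omega$ of $[0,\infty)$. Thus

$$\omega(t\delta)\le t\,\omega(\delta)\quad(t\ge1),\qquad \omega(t\delta)\ge t\,\omega(\delta)\quad(0\le t\le1).\tag{2.1}$$

We say that $M$ *has rate $\omega$ at $f$* if

$$d(M(y^\delta,\delta),f)\le\omega(\delta)\quad\text{whenever }\delta>0\text{ and }\|y^\delta-F(f)\|\le\delta .$$

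A bound at $f^\dagger$ that holds only for small $\delta$ can be brought to this form. Replace every output farther than $2R$ from $f_0$ by $f_0$. This does not increase the error and bounds it by $3R$, so it remains to multiply $\omega$ by a constant.

### 2.2. Stochastic noise

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with

$$X\sim\nu,\qquad \mathbb E(Y|X)=y(X),\qquad \mathbb E(Y^2|X)\le\varrho^2\sigma^2,\tag{2.2}$$

where $\sigma>0$ and $\varrho\ge1$ are known. In the kernel setting we assume, as in [8], that $\operatorname{Var}(Y|X)=\sigma^2$, and we take $\varrho^2=1+\kappa^2R^2/\sigma^2$. The risk of an estimator is

$$\mathcal R_n(\hat f,f^\dagger)=\big(\mathbb E\,d(\hat f,f^\dagger)^2\big)^{1/2}.$$

### 2.3. Spectral regularization

In the kernel setting put $B_n=\frac1n\sum_i\phi_{X_i}\otimes\phi_{X_i}$ and $A_n^*\mathbf y=\frac1n\sum_iY_i\phi_{X_i}$. A filter $s_\lambda$ defines the regularized solution, the hybrid estimator, and the learning estimator:

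$$f_\delta^\lambda=s_\lambda(B)A^*y^\delta,\qquad \hat f^\lambda_{n,\rm hyb}=s_\lambda(B)A_n^*\mathbf y,\qquad \hat f^\lambda_{n,\rm learn}=s_\lambda(B_n)A_n^*\mathbf y .$$

Throughout, $\lambda\in(0,\kappa^2]$. We assume that $r_\lambda(t)=1-ts_\lambda(t)$ is nondecreasing in $\lambda$ and differentiable in $t\in[0,\kappa^2]$, and that for some $L\ge1$

$$\frac1L\le(t+\lambda)s_\lambda(t)\le L,\qquad 0\le r_\lambda(t)\le\min\Big\{1,L\sqrt{\lambda/t}\Big\},\qquad |r_\lambda'(t)|\le\frac{L}{t+\lambda}.\tag{2.3}$$

Examples are Tikhonov regularization, iterated Tikhonov regularization, gradient flow, and $\lfloor\kappa^2/\lambda\rfloor$ Landweber steps of length $\kappa^{-2}$. These assumptions concern only the results of section 3.4.

### 2.4. Entropy of the stable directions

DEFINITION 2.1. *For $\gamma>0$ let*

$$S(\gamma)=\left\{\frac{F(f)-F(g)}{\|F(f)-F(g)\|}\ :\ f\ne g,\ \ \|F(f)-F(g)\|\ge\gamma\,d(f,g)\right\}.$$

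*Call a subset of $\mathcal H_2$ separated if its points have mutual distances greater than $1/2$. Let $P(\gamma)$ be the largest cardinality of a separated subset of $S(\gamma)$, and put*

$$H(\gamma)=H_F(\gamma)=\log\max\{2,P(\gamma)\}.$$

The function $H$ is nonincreasing. Our only assumption on $F$ in the general setting is that $H$ is finite. This holds for every compact linear operator, because $S(\gamma)$ then lies in the image of the ball of radius $1/\gamma$.

LEMMA 2.2. (a) *Let $A$ be a compact operator on a Hilbert space, and let $D(\lambda)$ count the eigenvalues of $A^*A$ that are at least $\lambda$. Then*

$$\tfrac12D(\gamma^2)\le H_A(\gamma)\le3\max\{1,D(\gamma^2/64)\}.$$

(b) *If $F=A\circ G$, where $A$ is linear and $G$ is Lipschitz with constant $\Lambda>0$, then $H_F(\gamma)\le H_A(\gamma/\Lambda)$.*

In particular, the decay

$$\mu_j\asymp j^{-b},\qquad b>1,\tag{2.4}$$

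gives $H(\gamma)\asymp\gamma^{-2/b}$ for bounded $\gamma$.

### 2.5. The existing conversion

The results of [8] rest on their Proposition 3.1. It bounds $\|f^\lambda_\delta-f^\dagger\|$ by the risk of $\hat f_{n,\rm hyb}^\lambda$ when

$$n\le\frac{\sigma^2}{\delta^2+2\delta\varepsilon(\lambda)},\qquad \varepsilon(\lambda)=\frac{\|r_\lambda(B)f^\dagger\|}{\|s_\lambda(B)A^*\|_{HS}}.\tag{2.5}$$

This forces $n\le\sigma^2/\delta^2$. Hence an upper rate $n^{-\alpha}$ is converted at best into $\delta^{2\alpha}$, and a lower rate $\delta^\theta$ at best into $n^{-\theta/2}$.

## 3. Sharp connection between convergence rates

### 3.1. The link between $n$ and $\delta$

For a rate function $\omega$ we replace (2.5) by the decreasing function

$$N_\omega(\delta)=\frac{\sigma^2}{\delta^2}\,H\!\left(\frac{\delta}{\omega(\delta)}\right).$$

The *converted rate* is

$$T_n[\omega]=\sup\{\omega(\delta):\ 0<\omega(\delta)\le R,\ \ n\le N_\omega(\delta)\}.\tag{3.1}$$

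For estimators that do not know $\omega$ we need a variant with a resolution $\tau>0$:

$$T_{n,\tau}[\omega]=\sup\Big\{\omega(\delta):\ 0<\omega(\delta)\le R,\ \ \frac{n\delta^2}{\sigma^2}\le\max\Big\{H\Big(\frac{\delta}{\omega(\delta)}\Big),\ \log\frac{\omega(\delta)}{\tau}\Big\}\Big\}.\tag{3.2}$$

We call $\delta$ *admissible* for (3.1) or (3.2) if it satisfies the corresponding constraints. The balance between $n\delta^2$ and an entropy goes back to Le Cam [13] and Birgé [1]. Here the entropy depends only on the forward map, and the solution enters only through $\omega$.

### 3.2. Upper rates for arbitrary methods

Fix a method $M$, a sample size $n$, and $\tau>0$. The graph of $F$ is separable, so we can fix a sequence $\mathcal D\subset\mathcal M$ such that the pairs $(g,F(g))$, $g\in\mathcal D$, are dense in it.

Let $\epsilon_k=2^{-k}R$, and let $J\geq 0$ be the first index with $\epsilon_J<3\tau$. For $k<J$ put

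$$\delta_k=2\sup\big\{\delta>0:\ n\delta^2\le\sigma^2\max\{H(\delta/\epsilon_k),\log(\epsilon_k/\tau)\}\big\}.\tag{3.3}$$

The set in (3.3) is a nonempty bounded interval with left endpoint $0$. Let $W_k$ be a separated subset of $S(\delta_k/\epsilon_k)$ of largest cardinality, and let $m_k=\lceil32n\delta_k^2/\sigma^2\rceil$.

For $w\in W_k$, average $Y_iw(X_i)$ over each of $m_k$ disjoint blocks of $\lfloor n/m_k\rfloor$ samples. Let $\hat y_k(w)$ be the lower median of these averages. If $m_k>n$, set $\hat y_k(w)=0$.

Starting from $f_0$, perform the following steps for $k=0,\dots,J-1$.

1. Let $g_k$ be the first $g\in\mathcal D$ with $d(g,f_k)\le2\epsilon_k$ and $|\langle F(g),w\rangle-\hat y_k(w)|\le19\varrho\delta_k$ for all $w\in W_k$.
2. Compute $\tilde f_k=M(F(g_k),43\varrho\delta_k)$.
3. Set $f_{k+1}=\tilde f_k$ if $g_k$ exists and $d(\tilde f_k,f_k)\le\frac32\epsilon_k$. Otherwise set $f_{k+1}=f_k$.

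The estimator is $\hat f^M_{n,\tau}=f_J$. Each iterate takes countably many values, on measurable events, so no regularity of $M$ is required.

The idea is that a better approximation of the solution allows a better estimate of the data, from which $M$ returns a still better approximation. The ingredients have precedents. The median of means is from [17]. Fitting finitely many linear functionals is the principle of minimum distance and polyhedral estimates [24, 10]. Geometrically shrinking steps are used in restart schemes [11] and in [18].

THEOREM 3.1. *In the general setting assume (2.2). Let $M$ have rate $\omega$ at $f^\dagger$, and put $\bar\omega=172\varrho\,\omega$. Then, for all $n\ge1$ and $\tau>0$,*

$$\mathcal R_n(\hat f^M_{n,\tau},f^\dagger)\le4\,T_{n,\tau}[\bar\omega]+13\tau.\tag{3.4}$$

*For the choice $\tau=T_n[\bar\omega]$,*

$$\mathcal R_n(\hat f^M_{n,\tau},f^\dagger)\le17\,T_n[\bar\omega].\tag{3.5}$$

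The estimator in (3.4) does not depend on $\omega$. The theorem converts upper rates from $\delta$ to $n$, a direction not available in [8].

COROLLARY 3.2. *Suppose that $H(\gamma)\in O(\gamma^{-2/b})$ as $\gamma\to0$, with $b>0$, and take $\tau=\sigma/\sqrt n$. If $M$ has rate $C\delta^\theta$ at $f^\dagger$ for some $\theta\in(0,1]$, then*

$$\mathcal R_n(\hat f^M_{n,\tau},f^\dagger)\in O(n^{-\alpha}),\qquad \alpha=\frac{\theta b}{2(b+1-\theta)}.\tag{3.6}$$

For $\theta=2r/(2r+1)$ this is the minimax exponent $r/(2r+1+1/b)$ of [4].

Two standard hypotheses supply methods for nonlinear problems.

- *Conditional stability.* Suppose that $d(f,g)\le\omega(\|F(f)-F(g)\|)$ on a set $K$. Choosing any point of $K$ with residual at most $\delta$ gives rate $2\omega$ on $K$.
- *Variational source conditions.* Suppose that, for a functional $\mathcal J\ge0$, some $q\ge1$, and all $f$,
$$d(f,f^\dagger)^q\le\mathcal J(f)-\mathcal J(f^\dagger)+\omega(\|F(f)-y\|)^q.$$
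Minimize $\mathcal J$, up to a tolerance $\delta^q$, among the points with residual at most $\delta$. This method does not use $\omega$ and has rate $2\omega(\delta)+\delta$ at $f^\dagger$.

For example, let $F$ be Lipschitz into the Sobolev space $H^s([0,1]^p)$, $s>0$, and let $\nu$ have a bounded density. By Lemma 2.2 we may take $b=2s/p$. Either hypothesis with $\omega(\delta)=C\delta^\theta$ then gives the exponent

$$\alpha=\frac{\theta s}{2s+p(1-\theta)}.$$

No differentiability or convexity is needed. By comparison, estimating $y$ once at the $H^s$ regression rate and then applying $M$ gives the smaller exponent $\theta s/(2s+p)$.

### 3.3. Lower rates and the price of adaptation

Both (3.4) and (3.5) are optimal, operator by operator.

THEOREM 3.3. *Let $\mathcal M$ be an infinite dimensional separable normed space, $f_0=0$, and let $F=A\ne0$ be linear and compact. Let $Y=Af(X)+\sigma\xi$, with $\xi$ standard normal and independent of $X$. Let $\omega$ be a rate function with $\omega(\|A\|R/2)\ge R$.*

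*There are a compact subset $K$ of the ball of radius $R$, a subset $K_0\subset K$, and a method with rate $112\,\omega$ on $K$ and rate $4\delta/\|A\|$ on $K_0$, such that for every $n$ and every estimator $\hat f$*

$$\sup_{f\in K}\mathcal R_n(\hat f,f)\ge\frac{T_n[\omega]}{400}.\tag{3.7}$$

*If moreover $\sup_{f\in K_0}\mathcal R_n(\hat f,f)\le\tau$, then*

$$\sup_{f\in K}\mathcal R_n(\hat f,f)\ge\frac{T_{n,\tau}[\omega]}{400}-32\tau.\tag{3.8}$$

Any rate function meets the normalization after multiplication by a constant. If $|Af(x)|\le\kappa\|f\|$, then (2.2) holds on $K$. Theorems 3.1 and 3.3 then agree up to constants multiplying the risk, $\tau$, and $\omega$.

For $\omega(\delta)=c\delta^\theta$ with $\theta<1$, the constant multiplying $\omega$ can be moved outside $T_n$, whatever $H$ is. Indeed, the substitution $\delta\mapsto C^{-1/(1-\theta)}\delta$ in (3.1) gives $T_n[C\omega]\le C^{1/(1-\theta)}T_n[\omega]$ for $C\geq1$.

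We say that *adaptation is free* if every method $M$ admits one sequence of estimators with the following property. For each rate function $\omega$ there are $C_1,C_2$ such that the risk is at most $C_1T_n[C_2\omega]$, for all $n$ and at every point of the ball of radius $R$ where $M$ has rate $\omega$.

COROLLARY 3.4. *In the model of Theorem 3.3 assume $|Af(x)|\le\kappa\|f\|$. Adaptation is free if and only if*

$$\liminf_{\gamma\to0}\frac{H(\gamma)}{\log(1/\gamma)}>0.\tag{3.9}$$

*In the kernel setting, (3.9) is equivalent to $\liminf_j\mu_j^{1/j}>0$, that is, to eigenvalues decaying at most exponentially.*

Logarithmic costs of adaptation are known in specific models [14, 5, 21], and our proof of (3.8) follows the two-point idea of [14, 5]. Table 3.1 evaluates (3.1) and (3.2) by means of Lemma 2.2.

TABLE 3.1. *Orders of the converted rates, with $0<\theta<1$ and $\tau=\sigma/\sqrt n$.*

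| Eigenvalues | $\omega(\delta)$ | $T_n[\omega]$ | $T_{n,\tau}[\omega]$ |
|---|---|---|---|
| arbitrary | $\delta$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mu_j\asymp j^{-b}$ | $\delta^\theta$ | $n^{-\frac{\theta b}{2(b+1-\theta)}}$ | $n^{-\frac{\theta b}{2(b+1-\theta)}}$ |
| $\log(1/\mu_j)\asymp j^{s}$ for large $j$ | $\delta^\theta$ | $\big((\log n)^{1/s}/n\big)^{\theta/2}$ | $\big((\log n)^{\max\{1,1/s\}}/n\big)^{\theta/2}$ |

### 3.4. Conversion in both directions for spectral methods

Consider the kernel setting and a filter as in section 2.3. Fix $f^\dagger$ with $\|f^\dagger\|\le R$, and let $\hat f_n^\lambda$ be either the hybrid or the learning estimator. Define

$$e(\delta,\lambda)=\sup_{\|y^\delta-y\|\le\delta}\|f^\lambda_\delta-f^\dagger\|,\qquad \mathcal E(n,\lambda)=\mathcal R_n(\hat f_n^\lambda,f^\dagger),$$

and let $e(\delta)$ and $\mathcal E(n)$ be their infima over $\lambda$. Put

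$$U(\lambda)=\|(B+\lambda)^{-1}B^{1/2}\|,\qquad V(\lambda)=\|(B+\lambda)^{-1}B^{1/2}\|_{HS}.$$

PROPOSITION 3.5. *Let $n\delta^2=\sigma^2V(\lambda)^2/U(\lambda)^2$. For the learning estimator assume also $\lambda\ge\kappa^2/n$. Then $e(\delta,\lambda)\asymp\mathcal E(n,\lambda)$, with constants depending only on $L$ and $\varrho$.*

Since $V\ge U$ and $e(\delta,\lambda)$ increases with $\delta$, this contains the inequality of section 2.5 up to a constant. It also identifies $V^2/U^2$ as the factor lost there.

THEOREM 3.6. (a) *There is a constant $C$, depending only on $L$ and $\varrho$, with the following property. If $\delta U(\lambda)=\sigma V(\lambda)/\sqrt n=\epsilon$ for some $\lambda$, then*

$$\mathcal E(n)<\epsilon/C\ \Longrightarrow\ e(\delta)\le C\epsilon,\qquad\quad e(\delta)<\epsilon/C\ \Longrightarrow\ \mathcal E(n)\le C\epsilon .$$

(b) *Assume (2.4). For every rate function $\omega$,*

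$$e(\delta)\in O(\omega(\delta))\iff\mathcal E(n)\in O(T_n[\omega]),$$

*and the same equivalence holds with $\Omega$ or $\Theta$ in place of $O$.*

Part (a) makes no assumption on the spectrum or on the smoothness of $f^\dagger$. For white noise, and under conditions on the index function, the $O$-part of (b) can be deduced from [9]. Part (b) also covers lower rates and random sampling, with no qualification condition on $\omega$. Table 3.2 shows the gain over [8].

TABLE 3.2. *Conversion of the optimal Hölder rates under (2.4).*

| Given | Best outcome of [8] | Theorem 3.6 |
|---|---|---|
| $O(n^{-r/(2r+1+1/b)})$ | $O(\delta^{2r/(2r+1+1/b)})$ | $O(\delta^{2r/(2r+1)})$ |
| $\Omega(\delta^{2r/(2r+1)})$ | $\Omega(n^{-r/(2r+1)})$ | $\Omega(n^{-r/(2r+1+1/b)})$ |
| $O(\delta^{2r/(2r+1)})$ | none | $O(n^{-r/(2r+1+1/b)})$ |
| $\Omega(n^{-r/(2r+1+1/b)})$ | none | $\Omega(\delta^{2r/(2r+1)})$ |

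## 4. Conclusion

At accuracy $\epsilon$, a noise level $\delta$ corresponds to $\sigma^2\delta^{-2}H(\delta/\epsilon)$ samples. This many samples suffice for every method, and for every compact operator on an infinite dimensional space some class of solutions requires them. For spectral methods under polynomial decay the correspondence holds at each solution. The mismatch of optimal rates in [8] is therefore caused by the link (2.5) and disappears with the sharp link.

The results have three limits. The optimality in Theorem 3.3 is over all classes with a given deterministic rate, and a particular class may be easier to learn. The estimator of section 3.2 uses the design measure $\nu$, as the hybrid estimator does. Finally, it calls $M$ only logarithmically often, but we make no claim about the cost of the search in its first step.

## 5. Proofs

### 5.1. Proof of Lemma 2.2

(a) Let $D=D(\gamma^2)\ge1$; for $D=0$ the lower bound is trivial. The set $S(\gamma)$ contains the unit sphere of the span of the first $D$ left singular vectors of $A$. Let $W$ be a maximal separated subset of this sphere. For every $u$ on the sphere there is $w\in W$ with $\|u-w\|\le1/2$, that is, $\langle u,w\rangle\ge7/8$. For $0\le t\le1$ this gives $\|tu-\frac47w\|\le\frac47$. Thus $|W|$ balls of radius $4/7$ cover the unit ball of $\mathbb R^D$. Comparing volumes, $|W|\ge(7/4)^D\ge e^{D/2}$.

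For the upper bound let $\Pi$ project onto the first $D'=D(\gamma^2/64)$ left singular vectors. Each $w\in S(\gamma)$ equals $Ah$ with $\|h\|\le1/\gamma$, so $\|w-\Pi w\|\le1/8$. A separated subset of $S(\gamma)$ therefore projects to points of the unit ball with mutual distances greater than $1/4$. Comparing volumes, there are at most $9^{D'}$ of them.

(b) The definitions give $S_F(\gamma)\subset S_A(\gamma/\Lambda)$. ∎

### 5.2. Proofs of Theorem 3.1 and Corollary 3.2

LEMMA 5.1. *For $k<J$ let $E_k$ be the event that $|\hat y_k(w)-\langle y,w\rangle|\le18\varrho\delta_k$ for all $w\in W_k$. Then $\mathbb P(E_k^c)\le(\tau/\epsilon_k)^3$.*

*Proof.* Let $t=4n\delta_k^2/\sigma^2$. Since $\delta_k$ lies outside the set in (3.3),

$$t\ge H(\delta_k/\epsilon_k)+3\log(\epsilon_k/\tau)\ge1 .$$

Hence $8t\le m_k\le9t$. By (2.2), $Yw(X)$ has mean $\langle y,w\rangle$ and second moment at most $\varrho^2\sigma^2$.

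If $m_k>n$, then $|\langle y,w\rangle|\le\varrho\sigma\le3\varrho\sigma\sqrt{t/n}=6\varrho\delta_k$, and $E_k$ is certain.

Otherwise each block has $l\ge n/(2m_k)$ samples. By Chebyshev's inequality, a block average deviates from its mean by more than $2\varrho\sigma/\sqrt l$ with probability at most $1/4$. Moreover

$$2\varrho\sigma/\sqrt l\le9\varrho\sigma\sqrt{t/n}=18\varrho\delta_k .$$

The median can deviate by more than $18\varrho\delta_k$ only if at least half of the blocks do. By Hoeffding's inequality this has probability at most $e^{-m_k/8}\le e^{-t}$. A union bound over $W_k$ finishes the proof. ∎

LEMMA 5.2. *Suppose that $E_k$ holds, $d(f_k,f^\dagger)\le\epsilon_k$, and $\omega(43\varrho\delta_k)\le\epsilon_k/2$. Then $d(f_{k+1},f^\dagger)\le\epsilon_{k+1}$.*

*Proof.* Some $g\in\mathcal D$ satisfies $d(g,f^\dagger)\le\epsilon_k$ and $\|F(g)-y\|\le\delta_k$. It meets the constraints of step 1, so $g_k$ exists. We have $d(g_k,f^\dagger)\le3\epsilon_k$, and $z=F(g_k)-y$ satisfies $|\langle z,w\rangle|\le37\varrho\delta_k$ for all $w\in W_k$.

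If $\|z\|>3\delta_k$, then $\|z\|\ge(\delta_k/\epsilon_k)\,d(g_k,f^\dagger)$, so $z/\|z\|\in S(\delta_k/\epsilon_k)$. By maximality of $W_k$, some $w\in W_k$ lies within $1/2$ of $z/\|z\|$. Hence

$$\tfrac78\|z\|\le\langle z,w\rangle\le37\varrho\delta_k .$$

In either case $\|z\|\le43\varrho\delta_k$. Thus $F(g_k)$ is valid noisy data at that level, and $d(\tilde f_k,f^\dagger)\le\omega(43\varrho\delta_k)\le\epsilon_k/2$. Then $d(\tilde f_k,f_k)\le\frac32\epsilon_k$, so step 3 accepts $\tilde f_k$. ∎

*Proof of Theorem 3.1.* Let $k_*$ be the first $k<J$ with $\omega(43\varrho\delta_k)>\epsilon_k/2$, and put $k_*=J$ if there is none.

If $k=k_*<J$, then (2.1) gives $\bar\omega(\delta_k/2)>\epsilon_k$. Thus $\delta=\bar\omega^{-1}(\epsilon_k)$ is smaller than $\delta_k/2$ and belongs to the interval in (3.3). This says that $\delta$ is admissible for $T_{n,\tau}[\bar\omega]$. In all cases, therefore,

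$$\epsilon_{k_*}\le\max\{T_{n,\tau}[\bar\omega],3\tau\}.$$

Let $k'$ be the first $k<k_*$ at which $E_k$ fails, and put $k'=k_*$ if there is none. Lemma 5.2 and induction give $d(f_{k'},f^\dagger)\le\epsilon_{k'}$. Step 3 limits all later moves, so

$$d(f_J,f^\dagger)\le\epsilon_{k'}+\tfrac32\sum_{k\ge k'}\epsilon_k=4\epsilon_{k'} .$$

By Lemma 5.1, and since $\epsilon_k\ge3\tau$ for $k<J$,

$$\mathbb E\,\epsilon_{k'}^2\le\epsilon_{k_*}^2+\sum_{k<J}\frac{\tau^3}{\epsilon_k}\le T_{n,\tau}[\bar\omega]^2+9\tau^2+\tfrac23\tau^2 .$$

This proves (3.4).

For (3.5) let $\delta_*=\sigma\sqrt{(\log2)/n}$. Since $H\ge\log2$,

$$T_n[\bar\omega]\ge\min\{R,\bar\omega(\delta_*)\}>0.\tag{5.1}$$

Take $\tau=T_n[\bar\omega]$. It suffices to show that $T_{n,\tau}[\bar\omega]\le\tau$. Suppose that $\delta$ is admissible for $T_{n,\tau}[\bar\omega]$ and $x=\bar\omega(\delta)/\tau>1$. Then $\tau<R$, so (5.1) gives $\bar\omega(\delta_*)\le\tau$ and $\delta>\delta_*$. Also $\delta$ is not admissible for $T_n[\bar\omega]$, so $n\delta^2\le\sigma^2\log x$. By (2.1),

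$$x^2\le(\delta/\delta_*)^2\le\log_2x,$$

which is impossible. ∎

*Proof of Corollary 3.2.* Let $\tau=\sigma/\sqrt n$, and let $\delta$ be admissible for $T_{n,\tau}[\bar\omega]$. Put $\gamma=\delta/\bar\omega(\delta)$ and $x=\delta/\tau$. Then

$$\log(\bar\omega(\delta)/\tau)=\log(1/\gamma)+\log x\le\log(1/\gamma)+x^2/2 .$$

Hence, for any rate function,

$$n\delta^2/\sigma^2=x^2\le\max\{H(\gamma),2\log(1/\gamma)\}.\tag{5.2}$$

In the present case $\gamma$ is a constant multiple of $\delta^{1-\theta}$, and it is bounded because $\bar\omega(\delta)\le R$. So (5.2) gives $n\delta^2\le C'\delta^{-2(1-\theta)/b}$, and therefore $\delta^\theta\le C''n^{-\alpha}$. Since $\alpha\le1/2$, the claim follows from (3.4). ∎

### 5.3. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.*

**The set.** Let $a=\|A\|/2$, and fix a unit vector $v$ with $\|Av\|\ge a$. For $k\ge0$ put

$$\epsilon_k=2^{-k}R,\qquad\eta_k=\omega^{-1}(\epsilon_k),\qquad\gamma_k=\eta_k/\epsilon_k .$$

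The normalization and (2.1) give $\eta_k\le a\epsilon_k$. Hence $\pm Av/\|Av\|\in S(\gamma_k)$, and $m=m(k):=P(\gamma_k)=e^{H(\gamma_k)}\ge2$. By the definition of $P$ there are $h_1,\dots,h_m$ with

$$\|h_i\|\le\epsilon_k,\qquad\|Ah_i\|=\eta_k,\qquad\|A(h_i-h_j)\|>\eta_k/2\quad(i\ne j).$$

We separate these vectors in $\mathcal M$ by perturbations that $A$ almost annihilates. By compactness there is a finite rank orthogonal projection $\Pi$ with $\|A-\Pi A\|\le\gamma_k/48$. The kernel of $\Pi A$ is infinite dimensional. By Riesz's lemma it contains $z_1,\dots,z_m$ with $\|z_i\|=6\epsilon_k$ and $\|z_i-z_j\|\ge3\epsilon_k$ for $i\neq j$. They satisfy $\|Az_i\|\le\eta_k/8$. Define

$$f_{k,0}=\tfrac34\epsilon_kv,\qquad f_{k,i}=f_{k,0}+\frac{h_i+z_i}{28}\quad(1\le i\le m).$$

Then $\|f_{k,i}\|\le\epsilon_k$, and for distinct $i,j\in\{0,\dots,m\}$

$$\frac{\epsilon_k}{28}\le\|f_{k,i}-f_{k,j}\|\le\frac{\epsilon_k}2,\qquad\|A(f_{k,i}-f_{k,j})\|\ge\frac{\eta_k}{112},\qquad\|A(f_{k,i}-f_{k,0})\|\le\frac{\eta_k}{24}.\tag{5.3}$$

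Let $K$ consist of $0$ and all the $f_{k,i}$, and let $K_0$ consist of $0$ and all the $f_{k,0}$. Each level is finite and the levels shrink to $0$, so $K$ is compact.

**The method.** We claim that

$$\|f-g\|\le56\,\omega(\|A(f-g)\|)\qquad(f,g\in K).\tag{5.4}$$

Within one level this follows from (5.3), since $\omega(\eta_k/112)\ge\epsilon_k/112$. If $f$ has level $k$, and $g$ has a higher level or is $0$, then $\|f-g\|\le\frac32\epsilon_k$ and

$$\|A(f-g)\|\ge\tfrac38a\epsilon_k-\tfrac1{12}\eta_k\ge\tfrac14\eta_k .$$

As $\omega(\eta_k/4)\ge\epsilon_k/4$, (5.4) follows.

Let $M(y^\delta,\delta)$ be a point of $K_0$ with residual at most $\delta$ if one exists. Otherwise let it be such a point of $K$, or $0$ if there is none. For $f\in K$ the error is at most $56\,\omega(2\delta)\le112\,\omega(\delta)$. For $f\in K_0$ both $f$ and the output are multiples of $v$, so the error is at most $2\delta/a$.

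**Proof of (3.7).** Let $\delta$ be admissible for $T_n[\omega]$, and put $\epsilon=\omega(\delta)$. Choose $k$ with $\epsilon/2<\epsilon_k\le\epsilon$, so that $\eta_k\le\delta$. Let $\mathbb P_i$ be the law of the sample under $f_{k,i}$. By (5.3),

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=\frac{n\|A(f_{k,i}-f_{k,0})\|^2}{2\sigma^2}\le\frac{n\eta_k^2}{1152\,\sigma^2}.\tag{5.5}$$

Since $N_\omega$ is decreasing, $n\eta_k^2\le\sigma^2\log m$. The mutual information $I$ between the sample and a uniform index in $\{1,\dots,m\}$ is thus at most $(\log m)/1152$.

By Fano's inequality, the error probability $p$ of any decoder satisfies $(1-p)\log m\le I+\mathsf h(p)$, where $\mathsf h$ is the binary entropy. As $\mathsf h(0.1)<\frac12\log2\le\frac12\log m$, this forces $p>0.1$. Apply this to the decoder that selects a point $f_{k,i}$, $i\ge1$, nearest to $\hat f$. For some $i$,

$$\mathbb P_i\big(\|\hat f-f_{k,i}\|\ge\epsilon_k/56\big)>0.1 .$$

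The risk at $f_{k,i}$ is at least $\epsilon/(112\sqrt{10})\ge\epsilon/400$. Taking the supremum over $\delta$ proves (3.7).

**Proof of (3.8).** In view of (3.7), it suffices to consider $\epsilon=\omega(\delta)\le R$ with $n\delta^2\le\sigma^2\ell$, where $\ell=\log(\epsilon/\tau)$. We may assume $\epsilon\ge112^2\tau$, since otherwise $\epsilon/400-32\tau<0$. Then $\ell\ge9$.

Choose $k$ as before, and let $E=\{\|\hat f-f_{k,0}\|\ge\epsilon/112\}$. Markov's inequality gives $\mathbb P_0(E)\le(112\tau/\epsilon)^2\le e^{-\ell}$. By the variational inequality for relative entropy and (5.5),

$$\ell\,\mathbb P_1(E)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^{\ell\mathbf 1_E}\le\frac{\ell}{1152}+\log2 .$$

Thus $\mathbb P_1(E)\le1/2$. Outside $E$, (5.3) gives $\|\hat f-f_{k,1}\|\ge\epsilon/112$. The risk at $f_{k,1}$ is therefore at least $\epsilon/400$. ∎

*Proof of Corollary 3.4.* Assume (3.9). Since $H\ge\log2$, there is $q\ge1$ with $2\log(1/\gamma)\le q^2H(\gamma)$ for all $\gamma>0$. Take $\tau=\sigma/\sqrt n$.

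If $\delta$ is admissible for $T_{n,\tau}[\bar\omega]$, then (5.2) gives $n(\delta/q)^2\le\sigma^2H(\delta/\bar\omega(\delta))$. The function $\delta/\bar\omega(\delta)$ is nondecreasing and $H$ is nonincreasing, so $\delta/q$ is admissible for $T_n[\bar\omega]$. By (2.1),

$$T_{n,\tau}[\bar\omega]\le q\,T_n[\bar\omega].$$

By (5.1) and (2.1), $\tau$ is at most a constant times $T_n[\bar\omega]$. Now (3.4) shows that adaptation is free.

Conversely, suppose that adaptation is free but $H(\gamma_i)=o(\log(1/\gamma_i))$ along some sequence $\gamma_i\to0$. Apply Theorem 3.3 with $\omega(\delta)=c\sqrt\delta$ and $c$ large, and consider the adaptive estimators for the resulting method.

A linear rate function has converted rate $O(n^{-1/2})$. So the risk on $K_0$ is at most $\tau=C/\sqrt n$. For large $n$, the value $\delta=\sigma\sqrt{(\log n)/(5n)}$ is admissible for $T_{n,\tau}[\omega]$. By (3.8), the maximal risk on $K$ is in $\Omega\big(((\log n)/n)^{1/4}\big)$.

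On the other hand, let $n=\lfloor1/\gamma_i\rfloor$ and fix $C_2>0$. For large $i$, every $\delta\ge n^{-1/2}$ satisfies $\delta/(C_2\omega(\delta))\ge\gamma_i$. Hence every $\delta$ admissible for $T_n[C_2\omega]$ obeys

$$n\delta^2\le\max\{1,\sigma^2H(\gamma_i)\}=o(\log n).$$

So $T_n[C_2\omega]=o\big(((\log n)/n)^{1/4}\big)$ along this sequence, a contradiction.

Finally, by Lemma 2.2, in the kernel setting (3.9) means that $D(\lambda)\ge c'\log(1/\lambda)$ for some $c'>0$ and all small $\lambda$. This is equivalent to $\liminf_j\mu_j^{1/j}>0$. ∎

### 5.4. Proofs of Proposition 3.5 and Theorem 3.6

For a positive trace class operator $Q$ with $\|Q\|\le\kappa^2$ put

$$\beta_Q(\lambda)=\|r_\lambda(Q)f^\dagger\|,\qquad V_Q(\lambda)=\|(Q+\lambda)^{-1}Q^{1/2}\|_{HS},\qquad G_Q(\lambda)=\beta_Q(\lambda)+\frac{\sigma V_Q(\lambda)}{\sqrt n}.$$

Write $\beta=\beta_B$ and $G=G_B$. The next lemma compares the risks with their population counterparts. For comparisons of this type under other hypotheses see [16], and also [15]. The Hilbert–Schmidt estimate in its proof is a weighted form of a classical bound for Lipschitz functions of operators [2].

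LEMMA 5.3. *With constants depending only on $L$ and $\varrho$:*

(i) $e(\delta,\lambda)\asymp\beta(\lambda)+\delta U(\lambda)$;

(ii) *$\mathcal E(n,\lambda)\asymp G(\lambda)$, provided $\lambda\ge\kappa^2/n$ in the case of the learning estimator;*

(iii) *$\mathcal E(n)\asymp\inf_\lambda G(\lambda)$ for both estimators.*

*Proof.* (i) The error is $-r_\lambda(B)f^\dagger+s_\lambda(B)A^*(y^\delta-y)$. Since the sign of $y^\delta-y$ is free, $e(\delta,\lambda)$ lies between the maximum and the sum of $\beta(\lambda)$ and $\delta\|s_\lambda(B)A^*\|$. By (2.3), $\|s_\lambda(B)A^*\|\asymp U(\lambda)$.

(ii) The hybrid estimator averages independent copies of $Ys_\lambda(B)\phi_X$ and has bias $\beta(\lambda)$. The total variance of one copy is at least its mean conditional variance given $X$, and at most its second moment. It thus lies between $\sigma^2$ and $\varrho^2\sigma^2$ times $\operatorname{tr}(Bs_\lambda(B)^2)\asymp V(\lambda)^2$. This proves (ii) for the hybrid estimator.

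For the learning estimator, conditioning on the design gives

$$\mathcal E(n,\lambda)^2=\mathbb E\Big[\beta_{B_n}(\lambda)^2+\frac{\sigma^2}n\operatorname{tr}\big(B_ns_\lambda(B_n)^2\big)\Big]\asymp\mathbb E\,G_{B_n}(\lambda)^2\tag{5.6}$$

for every $\lambda$. Let $Z=(B+\lambda)^{-1}(B_n-B)$. By independence,

$$\mathbb E\|Z\|_{HS}^2\le\frac1n\,\mathbb E\big[\|(B+\lambda)^{-1}\phi_X\|^2\|\phi_X\|^2\big]\le\frac{\kappa^2V(\lambda)^2}{n}.\tag{5.7}$$

We first compare the biases. For $t,t'\in[0,\kappa^2]$,

$$|r_\lambda(t')-r_\lambda(t)|\le2L\,\frac{|t'-t|}{t+\lambda}.$$

If $t'+\lambda\ge(t+\lambda)/2$, this is the mean value theorem. Otherwise the right side exceeds $1$.

Let $(v_j)$ and $(\hat v_k)$ be complete orthonormal eigenbases of $B$ and $B_n$, with eigenvalues $t_j$ and $\hat t_k$. Then

$$\langle v_j,(r_\lambda(B_n)-r_\lambda(B))\hat v_k\rangle=\big(r_\lambda(\hat t_k)-r_\lambda(t_j)\big)\langle v_j,\hat v_k\rangle,\qquad\langle v_j,Z\hat v_k\rangle=\frac{\hat t_k-t_j}{t_j+\lambda}\langle v_j,\hat v_k\rangle .$$

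Summing squares gives $\|r_\lambda(B_n)-r_\lambda(B)\|_{HS}\le2L\|Z\|_{HS}$. With (5.7) and $\kappa R\le\varrho\sigma$,

$$\big(\mathbb E|\beta_{B_n}(\lambda)-\beta(\lambda)|^2\big)^{1/2}\le2L\varrho\,\sigma V(\lambda)/\sqrt n.\tag{5.8}$$

For the variances we use the resolvent identity

$$(B+\lambda)^{-1}B_n^{1/2}-(B_n+\lambda)^{-1}B_n^{1/2}=Z(B_n+\lambda)^{-1}B_n^{1/2}.$$

The first operator on the left has mean square Hilbert–Schmidt norm $V(\lambda)^2$. The right side has Hilbert–Schmidt norm at most $\|Z\|_{HS}/(2\sqrt\lambda)$. For $\lambda\ge\kappa^2/n$, (5.7) therefore gives

$$\tfrac12V(\lambda)\le\big(\mathbb E\,V_{B_n}(\lambda)^2\big)^{1/2}\le\tfrac32V(\lambda).\tag{5.9}$$

Together, (5.6), (5.8), and (5.9) prove (ii).

(iii) Only the learning estimator needs an argument. Let $\lambda<\lambda'=\kappa^2/n$. We show that $G_Q(\lambda')\le CG_Q(\lambda)$ for every $Q$. Let $t$ be an eigenvalue of $Q$.

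If $t\le\lambda/(2L)$, then $r_\lambda(t)\ge1/2$, so $r_{\lambda'}(t)\le2r_\lambda(t)$. If $t>\lambda/(2L)$, then $V_Q(\lambda)\ge\sqrt t/(t+\lambda)\ge1/(3L\sqrt t)$, so

$$r_{\lambda'}(t)\le L\sqrt{\lambda'/t}\le3L^2\kappa V_Q(\lambda)/\sqrt n .$$

Consequently

$$\beta_Q(\lambda')\le2\beta_Q(\lambda)+3L^2\varrho\,\sigma V_Q(\lambda)/\sqrt n .$$

Since also $V_Q(\lambda')\le V_Q(\lambda)$, the inequality follows. Apply it to $Q=B$, and to $Q=B_n$ in (5.6). Both infima in (iii) may then be restricted to $\lambda\ge\kappa^2/n$ at the cost of a constant, and (ii) applies. ∎

Proposition 3.5 is immediate from (i) and (ii).

*Proof of Theorem 3.6.* (a) Let $\mathcal E(n)<\epsilon/C$ with $C$ large. By Lemma 5.3(iii), $G(\lambda')<\epsilon$ for some $\lambda'$. Then $V(\lambda')<V(\lambda)$, so $\lambda'>\lambda$. As $\beta$ is nondecreasing, $\beta(\lambda)\le\beta(\lambda')<\epsilon$. Lemma 5.3(i) now gives $e(\delta)\le e(\delta,\lambda)\le C\epsilon$.

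Similarly, $e(\delta)<\epsilon/C$ yields $\lambda'$ with $\beta(\lambda')+\delta U(\lambda')<\epsilon$. Again $\lambda'>\lambda$, so $G(\lambda)<2\epsilon$, and Lemma 5.3(iii) gives $\mathcal E(n)\le C\epsilon$.

(b) Constants may now depend on all the fixed data. Put $p=1+1/b$. Under (2.4) some eigenvalue is comparable to $\lambda$, so $U(\lambda)\asymp\lambda^{-1/2}$. Splitting the sum $V(\lambda)^2=\sum_j\mu_j/(\mu_j+\lambda)^2$ at $j\asymp\lambda^{-1/b}$ gives $V(\lambda)\asymp\lambda^{-p/2}$.

Let $\Gamma(\delta)=\omega(\delta)^{2/b}\delta^{-2p}$. This is a decreasing bijection of $(0,\infty)$ with $\Gamma(t\delta)\le t^{-2}\Gamma(\delta)$ for $t\ge1$. Comparable values of $\Gamma$ thus have comparable arguments, and by (2.1) comparable values of $\omega$. By Lemma 2.2, $N_\omega\asymp\Gamma$ on $\{\omega\le R\}$. It follows that, for small $\delta$ and $n=\lceil\Gamma(\delta)\rceil$,

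$$T_n[\omega]\asymp\epsilon:=\omega(\delta).$$

For such a pair put $x_\lambda=\delta/(\epsilon\sqrt\lambda)$. Then $\delta U(\lambda)\asymp\epsilon x_\lambda$ and $\sigma V(\lambda)/\sqrt n\asymp\epsilon x_\lambda^p$. By Lemma 5.3,

$$\zeta:=\frac{e(\delta)}{\omega(\delta)}\asymp\inf_\lambda\max\Big\{\frac{\beta(\lambda)}\epsilon,x_\lambda\Big\},\qquad\frac{\mathcal E(n)}{T_n[\omega]}\asymp\inf_\lambda\max\Big\{\frac{\beta(\lambda)}\epsilon,x_\lambda^p\Big\}.$$

If $z=\max\{s,x\}$ with $s,x\ge0$, then $\min\{z,z^p\}\le\max\{s,x^p\}\le\max\{z,z^p\}$. Hence

$$c\min\{\zeta,\zeta^p\}\le\frac{\mathcal E(n)}{T_n[\omega]}\le C\max\{\zeta,\zeta^p\}.$$

Every small $\delta$ and every large $n$ occurs in such a pair. So $e(\delta)/\omega(\delta)$ is eventually bounded above, or bounded away from zero, exactly when $\mathcal E(n)/T_n[\omega]$ is. ∎
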